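\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\PC}{PC}
\DeclareMathOperator{\GC}{GC}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{What Concentric Noises Can Certify:\\ A Universal Law for Uniform Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
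A classifier smoothed with uniform noise on a Euclidean ball can be more robust than its Neyman--Pearson certificate indicates. Ettedgui et al.\ showed this for conical decision boundaries and proposed to recover the loss by probing the classifier with concentric noises. We ask what such noises certify for an arbitrary fixed classifier as the input varies. Outside a sparse set of inputs, the answer does not depend on the decision boundary. Two concentric noises give the formula $\Phi(\Phi^{-1}(p)-\epsilon/\sigma)$ of Gaussian smoothing, up to any prescribed error, and no family of concentric noises gives more. We then characterize the exceptional inputs. Every well-separated set of them is a reliable code for the channel that adds the smoothing noise. Conversely, every reliable code is mostly exceptional for some classifier. The two statements match up to an arbitrarily small relative change of the noise level. As a result, the largest number of separated exceptional inputs in a ball is given, in the exponent, by the capacity of the Gaussian channel.
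\end{abstract}

\section{Introduction}

Randomized smoothing~\cite{lecuyer,cohen} replaces a classifier by its majority vote under additive noise. Suppose that the vote at an input is $p$ and that the noise is Gaussian with variance $\sigma^2$ per coordinate. Then no attack of norm $\epsilon$ can lower the vote below $\Phi(\Phi^{-1}(p)-\epsilon/\sigma)$, where $\Phi$ is the standard normal distribution function~\cite{cohen}. Uniform noise on a ball of radius $\sigma\sqrt d$ has almost the same one-dimensional marginals, but a weaker certificate. In high dimension it certifies no radius beyond $1.35\,\sigma$, even when $p=1$.

\textbf{Limitations of Worst-Case Analysis.}
The certificate for uniform noise is tight, in the sense that for every input some classifier attains it~\cite{yang}. That classifier is built around the input, whereas a deployed classifier is the same at all inputs. Ettedgui, Araujo, Pinot, Chevaleyre and Atif~\cite{ettedgui} studied how far the certificate falls below the true robustness of a given classifier. They computed the gap at the apex of a cone and attributed it to curvature. They also showed that two concentric uniform noises close the gap when the boundary is known to be such a cone, and suggested that a few concentric noises might do so for piecewise linear boundaries. This leaves two questions open. What do concentric noises certify when nothing is known about the boundary? At how many inputs can one classifier make them useless?

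\textbf{Closely Related Work.}
Richer queries are used for certification in~\cite{dvijotham,mohapatra}. Li et al.~\cite{li} add a second concentric noise and prove large gains under an assumption on the classifier, namely that it is constant on a large ball around the input. Shu et al.~\cite{shu} find that single-noise certificates for densities proportional to $\exp(-c|z|^\eta)$ approach the Gaussian formula when $d\gg\eta$. The ball is the case $\eta=\infty$, where this fails. These works treat one input at a time. Dimension-free estimates for ball averages go back to Stein and Str\"omberg~\cite{stein}. They bound integrals over all centers, while we need to control arbitrary finite sets of centers. In fixed dimension, the high-low method~\cite{guth} exploits a principle similar to ours: heavily overlapping thin sets cannot all detect oscillations of one function. Our proof uses a Gaussian side channel to decorrelate a posterior~\cite{eldan,alaoui}, an integration by parts on two replicas in the spirit of~\cite{ghirlanda}, and a comparison inequality of Mourtada~\cite{mourtada}.

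\textbf{Our contributions.}
We answer both questions for all measurable classifiers.
\begin{enumerate}
\item Outside an exceptional set, the best two-noise certificate and the best certificate from any number of concentric noises both equal the Gaussian formula, up to a prescribed error. Every well-separated set of exceptional inputs is a reliable code (Theorem~\ref{thm:code}). The constants do not depend on the dimension.
\item Conversely, for every reliable, well-separated code, one classifier makes the single-noise certificate almost perfect at most codewords (Theorem~\ref{thm:converse}).
\item The number of separated exceptional inputs in a ball is governed by Shannon's capacity, with the sharp constant (Theorem~\ref{thm:capacity}). In particular, after a random perturbation of total norm $O(\sigma)$, an input is exceptional with probability $O(2^{-d})$ (Corollary~\ref{cor:typical}).
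\end{enumerate}

\section{General framework for concentric certificates}

We use the framework of~\cite{ettedgui}. A classifier is a Borel function $h:\R^d\to\{0,1\}$, and its response at $x$ to a probability density $q$ is
\[
p(x,h,q)=\int h(z)\,q(z-x)\,dz .
\]
We write $|\cdot|$ for the Euclidean norm and $q_\rho$ for the uniform density on the ball $B(0,\rho)$. The smoothing noise is $q_r$, and we abbreviate $p(x)=p(x,h,q_r)$. We set $\sigma=r/\sqrt d$ and consider attacks of norm at most $\epsilon=a\sigma$, where $a>0$ is fixed.

\begin{definition}[\textbf{Perfect and noise-based certificates}~\cite{ettedgui}]
The perfect certificate is $\PC(x)=\inf_{|\delta|\le\epsilon}p(x+\delta)$. For a finite family $\mathcal Q$ of densities containing $q_r$, the noise-based certificate is
\[
\NC(x,\mathcal Q)=\inf\big\{p(x+\delta,g,q_r):\ |\delta|\le\epsilon,\ \ p(x,g,q)=p(x,h,q)\text{ for all }q\in\mathcal Q\big\},
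\]
where $g$ ranges over classifiers.
\end{definition}

\begin{definition}[\textbf{Concentric certificates}]
We set
\[
\NC_1(x)=\NC(x,\{q_r\}),\qquad \NC_2(x)=\sup_{\rho>0}\NC(x,\{q_r,q_\rho\}),\qquad \NC_\infty(x)=\sup_{\mathcal Q}\NC(x,\mathcal Q).
\]
The last supremum is over all finite families of rotation-invariant densities containing $q_r$.
\end{definition}

Thus $\NC_1\le\NC_2\le\NC_\infty\le\PC$. It is known~\cite{yang,ettedgui} that
\begin{equation}\label{eq:single}
\NC_1(x)=(p(x)-\tau)_+,\qquad \tau=\frac{\Vol(B(0,r)\setminus B(\epsilon e_1,r))}{\Vol B(0,r)}\xrightarrow[d\to\infty]{}2\Phi(a/2)-1 .
\end{equation}
We compare these quantities with the Gaussian certificate $\GC_a(p)=\Phi(\Phi^{-1}(p)-a)$, extended continuously to $p\in[0,1]$.

\begin{definition}[\textbf{Exceptional point}]
A point $x$ is $\xi$-exceptional if
\[
\NC_2(x)<\GC_a(p(x))-\xi\qquad\text{or}\qquad \NC_\infty(x)>\GC_a(p(x))+\xi .
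\]
\end{definition}

At every other point, both $\NC_2$ and $\NC_\infty$ are within $\xi$ of the Gaussian certificate.

\begin{definition}[\textbf{Decoding probability}]
For a finite nonempty set $S\subset\R^d$, let
\[
\Dec(S,\rho)=\frac{\Vol\bigcup_{x\in S}B(x,\rho)}{|S|\,\Vol B(0,\rho)},\qquad
\Dec_\gamma(S,\varsigma)=\frac1{|S|}\int\max_{x\in S}\gamma_\varsigma(y-x)\,dy,
\]
where $\gamma_\varsigma$ is the density of $\mathcal N(0,\varsigma^2I_d)$. We call $S$ $K$-separated if its points are at mutual distance at least $K$.
\end{definition}

These are the probabilities that a uniform point of $S$ is recovered by nearest-neighbor decoding after noise $q_\rho$, respectively $\gamma_\varsigma$, has been added to it. No other decoder does better.

\section{Universality of concentric certificates}\label{sec:universal}

\subsection{Certificates at points with a flat radial profile}

In this subsection we rescale so that $\sigma=1$ and $r=\sqrt d$. Let $t(z)=(|z|^2-d)/2$. Bounded values of $t$ correspond to radii $r(1+O(1/d))$, which carry most of the volume of the ball and of its translates by attacks.

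\begin{definition}[\textbf{Radial oscillation}]\label{def:osc}
Let $m_x(b)$ be the mean of $h$ over the sphere $\{x+z:t(z)=b\}$, and $m_x(b)=0$ for $b\le -d/2$. Let $Z$ have density $q(z)\propto\exp(-t(z)-t(z)^2/2)$ and let $T=t(Z)$. The radial oscillation of $h$ at $x$ is $\osc(x)=\Var m_x(T)$.
\end{definition}

The density $q$ is only a tool for the analysis. It is chosen so that $T$ is asymptotically standard normal.

\begin{lemma}[\textbf{Exceptional points oscillate}]\label{lem:flat}
For all $a,\xi>0$ there are $\beta>0$ and $d_0$ such that, for every $d\ge d_0$ and every classifier, each $\xi$-exceptional point satisfies $\osc(x)\ge\beta$.
\end{lemma}

\paragraph{Sketch of proof of Lemma~\ref{lem:flat}.}
Concentric noises see only $m_x$. The worst classifier with this profile occupies, on each sphere, the cap opposite to the attack. If $m_x$ is nearly constant, these caps form nearly a cone, and its response after the attack tends to $\GC_a(p)$. For $0<p<1$, the same value is certified in the limit by one extra ball, of radius $(r^2+2\epsilon\sigma\Phi^{-1}(p)-\epsilon^2)^{1/2}$. $\square$

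\medskip
The next proposition is the main step.

\medskip
{\em \textbf{Intuition of Proposition~\ref{prop:key}.} Draw $X$ from a finite set and observe $Y=X+Z$. If $h$ oscillates around the points of the set, then $h(Y)$ carries information on $|Z|^2$ at precision $O(1)$, although $|Z|^2$ is of order $d$. Such precision is possible only if $X$ can be decoded.}

\begin{proposition}[\textbf{Undecodable sets have flat profiles}]\label{prop:key}
Fix $\varsigma\in(0,1)$. Consider a sequence of classifiers on $\R^d$ and of finite $K$-separated sets $S\subset\R^d$ along which $d\to\infty$, $K\to\infty$ and $\Dec_\gamma(S,\varsigma)\to0$. Then
\[
\frac1{|S|}\sum_{x\in S}\osc(x)\longrightarrow0 .
\]
\end{proposition}

\paragraph{Sketch of proof of Proposition~\ref{prop:key}.}
Draw $X'$ from the posterior of $X$ and let $T'=t(Y-X')$. Integrating by parts along $X'-X$ shows that $T-T'$ is asymptotically $\mathcal N(0,2)$, which forces $T$ to be asymptotically independent of $Y$. A second integration by parts, along the spheres centered at $X'$, rules out fine oscillations. The difficulty is that the posterior may be spread over many distance scales. We control all scales together by revealing a noisy copy of $X$ and of an embedding of $X$ with squared distances $\log(1+|x-x'|^2)$. This side information is too weak to make $X$ decodable. $\square$

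\subsection{Exceptional points form a code}

\begin{theorem}[\textbf{Exceptional sets are codes}]\label{thm:code}
For all $a>0$ and $\xi\in(0,1)$ there is $K=K(a,\xi)$ with the following property. For every dimension $d$, radius $r$ and classifier $h$, every finite nonempty $K\sigma$-separated set $S$ of $\xi$-exceptional points satisfies
\[
\Dec\big(S,(1-\xi)r\big)\ge1-\xi .
\]
\end{theorem}

Separation alone is far from giving this conclusion. The balls have radius of order $\sigma\sqrt d$, and a $K\sigma$-separated set of centers can cover a point $d^{\Omega(d)}$ times. The theorem says that balls with exceptional centers are almost disjoint.

\paragraph{Sketch of proof of Theorem~\ref{thm:code}.}
By Lemma~\ref{lem:flat} and Proposition~\ref{prop:key}, every subset of $S$ is decodable with probability bounded below. Gaussian isoperimetry then splits most of $S$ into boundedly many reliable codes. A further small decrease of the noise lets the decoder choose between them. $\square$

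\section{The size of the exceptional set}\label{sec:size}

\subsection{Every code is exceptional for some classifier}

{\em \textbf{Intuition of Theorem~\ref{thm:converse}.} If the input can be recovered from its noisy version, a classifier can first decode and then act as the worst case for the decoded point.}

\begin{theorem}[\textbf{Converse}]\label{thm:converse}
Let $p_0\in[0,1]$, $\xi\in(0,1)$ and $K\ge4a/\xi$. Let $S$ be a finite $K\sigma$-separated set with $\Dec(S,(1+\xi)r)\ge1-\xi^2$. There is a classifier such that, for all but a fraction $\xi$ of the points $x\in S$,
\[
|p(x)-p_0|\le\xi\qquad\text{and}\qquad \PC(x)\le\NC_1(x)+2\xi .
\]
\end{theorem}

By~\eqref{eq:single}, the gap between the Gaussian and the single-noise certificate tends to
\[
\nu_a(p)=\GC_a(p)-\big(p+1-2\Phi(a/2)\big)_+ .
\]
The difference $p-\GC_a(p)$ is the Gaussian measure of an interval of length $a$, which is largest when the interval is centered. Hence $\nu_a(p)>0$ for every $p\in(0,1]$ other than $\Phi(a/2)$. For such $p_0$, small $\xi$ and large $d$, the points of Theorem~\ref{thm:converse} are therefore $\frac12\nu_a(p_0)$-exceptional.

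\subsection{Counting results}

\begin{theorem}[\textbf{Capacity of the exceptional set}]\label{thm:capacity}
Let $a>0$ and $\xi\in(0,1)$.
\begin{enumerate}
\item[(i)] There is $K=K(a,\xi)$ such that, for all $d,r,R$ and every classifier, a $K\sigma$-separated set of $\xi$-exceptional points in a ball of radius $R$ has at most
\[
2\Big(1+(1+\xi)\frac{R^2}{r^2}\Big)^{d/2}\ \le\ 2\exp\Big((1+\xi)\frac{R^2}{2\sigma^2}\Big)
\]
elements. All $\xi$-exceptional points of that ball are covered by this many balls of radius $K\sigma$.
\item[(ii)] Suppose that $\xi<2\Phi(a/2)-1$, and fix any $K$. If $d\to\infty$ and $R/\sigma\to\infty$, there are classifiers with a $K\sigma$-separated set of $\xi$-exceptional points in $B(0,R)$ of size at least
\[
\big(1+R^2/r^2\big)^{(1-o(1))d/2}.
\]
\end{enumerate}
\end{theorem}

The exponent $\frac d2\log(1+R^2/r^2)$ is the capacity of $d$ uses of a Gaussian channel with signal-to-noise ratio $R^2/r^2$. Given Theorems~\ref{thm:code} and~\ref{thm:converse}, both parts follow from Shannon's volume and random coding arguments~\cite{shannon}.

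\begin{corollary}[\textbf{Typical inputs}]\label{cor:typical}
There are $L$ and $C$, depending only on $a$ and $\xi$, such that the following holds for all $d,r,h$. In every ball of radius $L\sigma$ of every $k$-dimensional affine subspace of $\R^d$, the $\xi$-exceptional points lie in a set of relative $k$-dimensional volume at most $C2^{-k}$.
\end{corollary}

Take any data distribution and add an independent perturbation, uniform on $B(0,L\sigma)$. This changes each coordinate by about $L\sigma/\sqrt d$. The resulting input is exceptional with probability at most $C2^{-d}$, even if the classifier was designed for that distribution. The attacker may see the perturbation.

\section{Discussion on underestimation and curvature}

At a non-exceptional point, the underestimation studied in~\cite{ettedgui} splits as
\[
\PC-\NC_1=(\NC_\infty-\NC_1)+(\PC-\NC_\infty).
\]
The first term is within $\xi+o(1)$ of $\nu_a(p(x))$ as $d\to\infty$. It is present for every decision boundary, including a flat one, and a second noise recovers it. Table~\ref{tab:radii} shows the effect on the certified radius.

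\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& radius$/\sigma$ & $p=0.9$ & $p=0.99$ & $p=0.999$\\
\midrule
One noise & $2\Phi^{-1}(p/2+1/4)$ & 1.05 & 1.32 & 1.35\\
Two or more concentric noises & $\Phi^{-1}(p)$ & 1.28 & 2.33 & 3.09\\
\bottomrule
\end{tabular}
\caption{Certified radii at non-exceptional points, in the limit $d\to\infty$, $\xi\to0$.}
\label{tab:radii}
\end{table}

The shape of the boundary enters only through the second term, which concentric noises cannot recover without prior information. For a half-space, $\PC=\GC_a(p)+o(1)$ at every point, so no larger function of $p$ is valid at typical inputs. For thin parallel stripes of density $p$, the perfect certificate is close to $p$, and concentric noises still give only $\GC_a(p)$.

The certificate $\NC_2$ is sound at every input, exceptional or not. Our results determine its value. They make no prediction for a finite benchmark whose images are far apart, since such a set is itself a reliable code.

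\section{Conclusion \& Future Works}

\textbf{Explicit constants.}
We obtain $K(a,\xi)$ by a compactness argument and have not estimated it. Its true dependence on $\xi$ would tell how well the law holds in practical dimensions.

\textbf{Other smoothing noises.}
The proof uses the fact that the volume of a ball lies in a shell of relative width $O(1/d)$. Gaussian noise occupies a much wider shell, and our results do not limit the gains of~\cite{li} in that setting. The uniform distribution on a cube is another natural case.

\textbf{Conclusion.}
For uniform smoothing on a ball, concentric noises certify the Gaussian formula outside a sparse set, whatever the classifier. The sets on which a classifier can escape this law are, up to a small change of the noise level, the reliable codes for the smoothing noise.

\appendix

\section{Definitions}

All statements are invariant under scaling, so we take $\sigma=1$, $r^2=d$ and $\epsilon=a$. Inner products are written $x\cdot y$. The letter $N$ denotes a standard normal variable, and $G,G',G_1,G_2$ denote standard Gaussian vectors.

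\paragraph{Radial coordinates.}
The image under $t$ of Lebesgue measure, divided by $\Vol B(0,r)$, has density $\omega_d(b)=(1+2b/d)_+^{d/2-1}$. We have $\omega_d(b)\to e^b$, and $\omega_d(b)\le\max(e^b,e^{b/2})$ for $d\ge4$. The variable $T$ of Definition~\ref{def:osc} has density proportional to $\omega_d(b)e^{-b-b^2/2}$. By dominated convergence it tends to $N$ in total variation, and each of its moments stays bounded. So does each moment of $|Z|^2/d=1+2T/d$.

\paragraph{Two embeddings.}
Let $w(x,x')=(1+|x-x'|^2)^{-1}=\int_0^\infty e^{-u}e^{-u|x-x'|^2}du$. This kernel is positive definite, so $w(x,x')=\Gamma(x)\cdot\Gamma(x')$ for unit vectors $\Gamma(x)$ in a Hilbert space.

The second embedding is a case of Schoenberg's construction~\cite{schoenberg}. Let $\Lambda(x)$ be the function $(u,g)\mapsto e^{i\sqrt{2u}\,g\cdot x}-1$, as an element of $L^2\big(\frac{e^{-u}}{2u}du\otimes\gamma_1(g)dg\big)$ viewed as a real Hilbert space. Then
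\[
|\Lambda(x)-\Lambda(x')|^2=\int_0^\infty\big(1-e^{-u|x-x'|^2}\big)\frac{e^{-u}}u\,du=\log(1+|x-x'|^2).
\]
The directional derivatives $\partial_b\Lambda$, $b\in\R^d$, exist by dominated convergence. Differentiating in $x'$ and then in $x$ gives, with $w=w(x,x')$,
\begin{equation}\label{eq:lambda}
(\Lambda(x')-\Lambda(x))\cdot\partial_{b'}\Lambda(x')=w\,(x'-x)\cdot b',\qquad
|\partial_b\Lambda(x)\cdot\partial_{b'}\Lambda(x')|\le w\,|b|\,|b'| .
\end{equation}
Indeed, the second product equals $w\,b^\top\big(I-2w(x'-x)(x'-x)^\top\big)b'$, and this matrix has norm at most one.

\paragraph{Results used.}
\begin{itemize}
\item[(R1)] \emph{Comparison}~\cite[Theorem 4.1]{mourtada}. For finitely many vectors $v_i$ in a Euclidean space, the quantity $\E\max_i\exp(v_i\cdot G-|v_i|^2/2)$ does not decrease if the $v_i$ are replaced by vectors whose pairwise distances are at least as large.
\item[(R2)] \emph{Filtering equation}~\cite[Theorem 2]{alaoui}. Let $V$ be a random vector with finitely many values and $W_s=sV+B_s$, where $B$ is an independent Brownian motion. The law $\pi_s$ of $V$ given $(W_{s'})_{s'\le s}$ depends only on $W_s$. If $\bar v_s$ is its mean, then $d\pi_s(v)=\pi_s(v)(v-\bar v_s)\cdot d\tilde B_s$ for a Brownian motion $\tilde B$ in the filtration of $W$.
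\item[(R3)] \emph{Gaussian isoperimetry.} If $\Pb(G\in A)\ge c$, then $\Pb(G\in A+B(0,u))\ge\Phi(\Phi^{-1}(c)+u)$.
\end{itemize}

\section{Proofs of Section~\ref{sec:universal}}

\subsection{Proof of Lemma~\ref{lem:flat}}

Suppose the lemma fails. Then there is a sequence of classifiers and $\xi$-exceptional points with $d\to\infty$ and $\osc(x)\to0$. Along a subsequence $\E m_x(T)\to c\in[0,1]$, so $m_x\to c$ in measure on bounded intervals. In particular $p(x)=\int_{-\infty}^0\omega_dm_x\to c$. We show that $\NC_2(x)$ and $\NC_\infty(x)$ tend to $\GC_a(c)$, which is a contradiction.

Fix $\delta$ with $|\delta|=a$. A point $z$ lies in $B(\delta,r)$ if and only if $z\cdot\delta\ge t(z)+a^2/2$. The fraction $\theta_d(b)$ of the sphere $\{t=b\}$ lying in $B(\delta,r)$ therefore tends to $\theta(b)=\Pb(aN-a^2/2\ge b)$. Both $\omega_d\theta_d$ and $e^b\theta(b)$ are probability densities, so the former tends to the latter in $L^1$. By Fubini's theorem,
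\begin{equation}\label{eq:gc}
\int e^b\,(c+\theta(b)-1)_+\,db=\E\big[e^{aN-a^2/2}\,\one\{N\le\Phi^{-1}(c)\}\big]=\GC_a(c).
\end{equation}

\emph{Upper bound.} On each sphere $x+\{t=b\}$, let $g$ be the indicator of the cap of measure $m_x(b)$ centered in the direction $-\delta$. Then $g$ and $h$ have the same response at $x$ to every rotation-invariant density, so
\[
\NC_\infty(x)\le p(x+\delta,g,q_r)=\int\omega_d\,(m_x+\theta_d-1)_+ .
\]
The integrand is at most $\omega_d\theta_d$, which converges in $L^1$. Hence the integral tends to~\eqref{eq:gc}.

\emph{Lower bound.} Fix $b_0$ and let $\rho^2=d+2b_0$. Let $g$ have the same response as $h$ to $q_\rho$ at $x$, and let $|\delta'|\le a$. Then
\[
p(x+\delta',g,q_r)\ge\frac{\int_{B(x,\rho)}h-\Vol(B(0,\rho)\setminus B(\delta',r))}{\Vol B(0,r)}\ge\int_{-\infty}^{b_0}\omega_d\,(m_x+\theta_d-1),
\]
because the subtracted volume is nondecreasing in $|\delta'|$. Thus $\liminf\NC_2(x)\ge\int_{-\infty}^{b_0}e^b(c+\theta(b)-1)\,db$. Since $\theta$ is decreasing, the supremum over $b_0$ of the right side is~\eqref{eq:gc}. \qed

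\subsection{Proof of Proposition~\ref{prop:key}}

Fix $\alpha>0$ with $\varsigma^2(1+2\alpha)<1$. Limits are taken along the sequence, and constants may depend on $\alpha$.

Let $X$ be uniform on $S$, let $Z\sim q$, and put $Y=X+Z$ and $T=t(Z)$. Define
\[
\Psi(x)=\big(\sqrt\alpha\,x,\ \sqrt K\,\Lambda(x)\big),\qquad W_s=s\Psi(X)+B_s ,
\]
where $B$ is a Brownian motion in the span of $\Psi(S)$. Let $s$ be uniform on $[0,1]$. The variables $X,Z,B,s$ are independent, and we call $(Y,s,W_s)$ the \emph{observation}.

Let $X'$ be a conditionally independent copy of $X$ given the observation. We write $\av{\cdot}$ and $\Cov$ for expectation and covariance given the observation, and set
\begin{gather*}
Z'=Y-X',\qquad T'=t(Z'),\qquad U=T-T',\qquad \bar X=\av X,\qquad \kappa=1+\av T,\\
\Delta=X'-X=Z-Z',\qquad D=|\Delta|,\qquad w=(1+D^2)^{-1}.
\end{gather*}
The vector $Z'$ has the same law as $Z$, so $T,T',U,\kappa$ have bounded moments of every order. We will use
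\begin{equation}\label{eq:geom}
\Delta\cdot Z=U+D^2/2,\qquad \Delta\cdot Z'=U-D^2/2,\qquad wD^2=1-w,\qquad wD\le\sqrt w .
\end{equation}

\begin{lemma}[\textbf{The observation does not identify $X$}]\label{lem:collision}
We have $\Pb(X=X')\to0$. Consequently all moments of $w$ tend to zero.
\end{lemma}

\begin{proof}
The second claim follows from the first, since $w\le K^{-2}$ when $X\ne X'$. The probability $\Pb(X=X')$ is at most the best probability of guessing $X$ from the observation, hence from $(Y,W_1)$. The latter equals
\[
\frac1{|S|}\int\E\max_{x\in S}\Big[q(y-x)\,e^{\Psi(x)\cdot G-|\Psi(x)|^2/2}\Big]dy .
\]
Fix $L>0$ and let $\rho^2=d+2L$. Then $q\le q\,\one\{t>L\}+C_Lq_\rho$, with $C_L$ independent of $d$. Bounding the maximum by a sum, the first part contributes at most $\Pb(T>L)$, which is small for large $L$. It thus suffices to show that the displayed quantity tends to zero when $q$ is replaced by $q_\rho$.

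For large $K$ we have $K\log(1+u^2)\le\alpha u^2$ for all $u\ge K$, so $|\Psi(x)-\Psi(x')|^2\le2\alpha|x-x'|^2$ on $S$. Applying (R1) to $S\cap B(y,\rho)$ for each $y$, we may replace $\Psi(x)$ by $\sqrt{2\alpha}\,x$. What remains is the best probability of guessing $X$ from $X+Z_0$ and $\sqrt{2\alpha}\,X+G_2$, where $Z_0\sim q_\rho$. The best guess is the point $x\in S\cap B(X+Z_0,\rho)$ for which $\sqrt{2\alpha}\,x$ is nearest to the second vector. It is wrong whenever some nonzero $v\in S-X$ satisfies
\begin{equation}\label{eq:two}
Z_0\cdot v>|v|^2/2\qquad\text{and}\qquad G_2\cdot v>\sqrt{2\alpha}\,|v|^2/2 .
\end{equation}

Write $Z_0=\varrho\,G_1$, where $G_1$ is independent of $(X,G_2)$ and $\varrho\to1$ in probability. By the choice of $\alpha$, there is an angle $\vartheta$ with $\cos\vartheta>\varsigma$ and $\sin\vartheta>\varsigma\sqrt{2\alpha}$. Write
\[
G_1=G\cos\vartheta+G'\sin\vartheta,\qquad G_2=G\sin\vartheta-G'\cos\vartheta,
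\]
with $X,G,G'$ independent. Since $\Dec_\gamma(S,\varsigma)\to0$, with probability tending to one there is a nonzero $v\in S-X$, chosen as a function of $(X,G)$, with $\varsigma\,G\cdot v\ge|v|^2/2$. Given $(X,G)$, the variable $G'\cdot v/|v|^2$ is centered with variance at most $K^{-2}$. Hence $v$ satisfies~\eqref{eq:two} with probability tending to one.
\end{proof}

\begin{lemma}[\textbf{Decorrelation}]\label{lem:decor}
For every complex-valued $F=F(X,Y)$ with $|F|\le1$,
\begin{align}
\E\big[\kappa^2\,|\Cov(F,\Lambda(X))|^2\big]&=O(1/K),\label{eq:d1}\\
\E\,|\Cov(T,X)|^2&=O(1),\label{eq:d2}\\
\E\big[(1+\kappa^2)\,w\,(|X-\bar X|^2+|X'-\bar X|^2)\big]&=O(1).\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
Let $F(X,Y)$ take values in any Euclidean space, with $\E|F|^4=O(1)$. For the moment, treat $s$ as a time parameter. In the filtration generated by $Y$ and $W$, the processes $\kappa_s$ and $M_s=\av F_s$ are martingales. By (R2), applied conditionally on $Y$, the quadratic variation of $M$ is $[M]_1=\int_0^1|\Cov_s(F,\Psi(X))|^2ds$, in the Hilbert--Schmidt norm. Averaging over $s$ gives
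\[
\E\big[(1+\kappa^2)\,|\Cov(F,\Psi(X))|^2\big]\le\Big\|\sup_{s\le1}(1+\kappa_s^2)\Big\|_{L^2}\,\big\|[M]_1\big\|_{L^2}=O(1).
\]
Here we used Doob's inequality and the Burkholder--Davis--Gundy inequality, whose constant does not depend on the dimension. Moreover,
\[
|\Cov(F,\Psi(X))|^2=\alpha|\Cov(F,X)|^2+K|\Cov(F,\Lambda(X))|^2 .
\]
This gives~\eqref{eq:d1}, and $F=T$ gives~\eqref{eq:d2}. For~\eqref{eq:d3} take $F=\Gamma(X)$. Then $|\Cov(F,X)|^2=\av{w\,(X-\bar X)\cdot(X'-\bar X)}$, and we conclude with $wD^2\le1$ and
\[
|X-\bar X|^2+|X'-\bar X|^2=D^2+2(X-\bar X)\cdot(X'-\bar X).\qedhere
\]
\end{proof}

\paragraph{Integration by parts.}
Condition on $(s,W_s)$. Let $\pi$ be the conditional law of $X$, and $u(y)=\sum_x\pi(x)q(y-x)$. The triple $(X,X',Y)$ then has density
\[
\pi(x)\pi(x')\,q(y-x)\,q(y-x')/u(y).
\]
Since $\nabla\log q(z)=-(1+t(z))z$, we have
\begin{equation}\label{eq:score}
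V:=-\nabla\log u(Y)=\av{(1+T)Z}=\kappa\,(Y-\bar X)-\Cov(T,X).
\end{equation}
The density is at most $q(y-x)$, and $\nabla\log u$ grows polynomially because $S$ is finite. Let $\mathbf F=\mathbf F_{X,X'}(Y)$ be a smooth vector field which, together with its derivatives, grows polynomially. Integrating by parts in $y$ gives
\begin{equation}\label{eq:ibp}
\E[\dv\mathbf F]=\E\big[\mathbf F\cdot\big((1+T)Z+(1+T')Z'-V\big)\big].
\end{equation}

\begin{lemma}[\textbf{Coarse oscillations}]\label{lem:low}
For every fixed interval $I$, we have $\E\big[h(Y)\big(\one_I(T)-\Pb(T\in I)\big)\big]\to0$.
\end{lemma}

\begin{proof}
Fix $\lambda\in\R$. Let $F=e^{i\lambda T}$, $F'=e^{i\lambda T'}$ and $\psi(\lambda)=\E e^{i\lambda U}=\E|\av F|^2$. Apply~\eqref{eq:ibp} to $\mathbf F=w\,e^{i\lambda U}\Delta$. Since $\nabla_yU=\Delta$, the identities~\eqref{eq:geom} give
\[
\E\big[i\lambda(1-w)e^{i\lambda U}\big]=\E\Big[e^{i\lambda U}\Big((1-w)\frac U2+w(2+T+T')U-w\,\Delta\cdot V\Big)\Big].
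\]
By Lemma~\ref{lem:collision} and~\eqref{eq:d2}, we have $\E|w\,\Delta\cdot\Cov(T,X)|\le\E[\sqrt w\,|\Cov(T,X)|]\to0$. Using~\eqref{eq:score} and Lemma~\ref{lem:collision} again, we obtain
\begin{equation}\label{eq:ode}
i\lambda\psi(\lambda)+\frac i2\psi'(\lambda)=-\E\big[\kappa\,\av{F\,\overline{F'}\,A}\big]+o(1),\qquad A=w\,\Delta\cdot(Y-\bar X).
\end{equation}

We show that the right side tends to zero. Exchanging $X$ and $X'$ changes the sign of $A$, so $\av A=0$. Write
\[
F\,\overline{F'}=(F-\av F)\,\overline{F'}+\av F\,\overline{(F'-\av F)}+|\av F|^2 .
\]
The last term contributes nothing. Up to conjugation and exchange of $X$ and $X'$, each of the other two contributes $\av{(F-\av F)H(X')A}$, where $|H|\le1$ and $H$ may depend on the observation.

Let $J(x)$ be the derivative of $\Lambda$ at $x$ in the direction $x-\bar X$. From $Y-\bar X=Z'+(X'-\bar X)$, together with~\eqref{eq:lambda} and~\eqref{eq:geom}, we get
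\[
A=w\big(U+\tfrac12\big)-\Lambda(X)\cdot J(X')+\big[\Lambda(X')\cdot J(X')-\tfrac12\big].
\]
Given the observation, the term in square brackets is independent of $X$, so its contribution vanishes. Hence
\[
\big|\av{(F-\av F)H(X')A}\big|\le2\av{w\,|U+\tfrac12|}+|\Cov(F,\Lambda(X))|\;|\av{H(X)J(X)}| .
\]
The second part of~\eqref{eq:lambda} gives $|\av{H(X)J(X)}|^2\le\av{w\,|X-\bar X|\,|X'-\bar X|}$, which has bounded expectation by~\eqref{eq:d3}. Now multiply by $|\kappa|$ and take expectations. The first term tends to zero by Lemma~\ref{lem:collision}. The second is $O(K^{-1/2})$ by~\eqref{eq:d1} and the Cauchy--Schwarz inequality.

So~\eqref{eq:ode} gives $\psi'(\lambda)+2\lambda\psi(\lambda)\to0$ for every $\lambda$. This expression is uniformly bounded on compact sets and $\psi(0)=1$. Integrating $(e^{\lambda^2}\psi)'$ therefore yields $\psi(\lambda)\to e^{-\lambda^2}$. We also have $|\E F|^2\to e^{-\lambda^2}$, so $\E|\av F-\E F|^2\to0$. As $h(Y)$ is a function of the observation,
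\[
\E[h(Y)e^{i\lambda T}]-\E[h(Y)]\,e^{-\lambda^2/2}\to0 .
\]
Along any subsequence with $\E h(Y)\to c$, L\'evy's continuity theorem shows that the measures $\E[h(Y)\one\{T\in\cdot\}]$ converge weakly to $c\,\mathcal N(0,1)$. This limit has no atoms, and the claim follows.
\end{proof}

\begin{lemma}[\textbf{Fine oscillations}]\label{lem:high}
Fix $\eta>0$. For each $x\in S$, let $\phi_x:\R\to[-1,1]$ be measurable with a primitive $\Theta_x$ satisfying $|\Theta_x|\le\eta$. Then $\E\av{\phi_X(T)}^2\le C\eta+o(1)$, where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
The bounds below are uniform in $\phi$, and $T$ has a density. After mollifying, we may therefore assume that each $\phi_x$ is smooth with bounded derivatives. Consider the vector field
\[
\mathbf e=\frac wd\big(|Z'|^2\Delta-(\Delta\cdot Z')Z'\big).
\]
It satisfies $\mathbf e\cdot Z'=0$ and $|\mathbf e|\le\sqrt w\,|Z'|^2/d$. Its divergence is $-\frac{d-1}d\,w\,\Delta\cdot Z'$, so $|\dv\mathbf e|\le|U|+\frac12$. Using~\eqref{eq:geom} and $D^2=2(d+T+T'-Z\cdot Z')$, we find
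\[
\chi:=\mathbf e\cdot Z=(1-w)\Big(\frac12+\frac{T+T'+Z\cdot Z'}{2d}\Big)-\frac{wU^2}d .
\]
Thus $\chi$ is bounded in $L^2$, and $\chi-\frac12-\frac{Z\cdot Z'}{2d}\to0$ in $L^1$ by Lemma~\ref{lem:collision}.

Apply~\eqref{eq:ibp} to $\mathbf F=\Theta_X(T)\phi_{X'}(T')\,\mathbf e$. The factor $\phi_{X'}(T')$ is constant along $\mathbf e$, so
\[
\E[\phi_X(T)\phi_{X'}(T')\,\chi]=\E\big[\Theta_X(T)\phi_{X'}(T')\big((1+T)\chi-\dv\mathbf e-\mathbf e\cdot V\big)\big].
\]
By~\eqref{eq:score}, $\mathbf e\cdot V=\kappa\,\mathbf e\cdot(X'-\bar X)-\mathbf e\cdot\Cov(T,X)$. This is bounded in $L^1$ by~\eqref{eq:d2}, \eqref{eq:d3} and the Cauchy--Schwarz inequality. The right side is therefore $O(\eta)$. By conditional independence, the left side equals
\[
\frac12\E\av{\phi_X(T)}^2+\frac1{2d}\E\big|\av{\phi_X(T)Z}\big|^2+o(1),
\]
and the second term is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
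Fix $\eta>0$. Let $c_j(x)\in[0,1]$ be the Lebesgue average of $m_x$ on $I_j=[j\eta,(j+1)\eta)$, and let $\phi_x=m_x-\sum_jc_j(x)\one_{I_j}$. These functions satisfy the hypotheses of Lemma~\ref{lem:high}. Since $\E[h(Y)\mid X,T]=m_X(T)$,
\begin{align*}
\E\osc(X)&=\E\big[h(Y)\big(m_X(T)-\E[m_X(T)\mid X]\big)\big]\\
&=\E[h(Y)\phi_X(T)]-\E\big[h(Y)\,\E[\phi_X(T)\mid X]\big]+\sum_j\E\big[h(Y)c_j(X)\big(\one_{I_j}(T)-\Pb(T\in I_j)\big)\big].
\end{align*}
The first term is at most $\sqrt{C\eta}+o(1)$ by Lemma~\ref{lem:high}. The second has absolute value at most $\eta+o(1)$, because $T\to N$ in total variation and $|\E\phi_x(N)|=|\E[N\Theta_x(N)]|\le\eta$.

The $j$th term of the sum is bounded by $2\Pb(T\in I_j)$. By tightness of $T$, the sum tends to zero if each term does. Writing $c_j=\int_0^1\one\{c_j>u\}\,du$, it is enough to prove that
\[
\E\big[h(Y)\one_{S'}(X)\big(\one_{I_j}(T)-\Pb(T\in I_j)\big)\big]\to0
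\]
for every sequence of subsets $S'\subset S$. This is clear along subsequences with $|S'|/|S|\to0$. Along subsequences where this ratio is bounded below, the inequality $|S'|\Dec_\gamma(S',\varsigma)\le|S|\Dec_\gamma(S,\varsigma)$ shows that $S'$ satisfies the hypotheses of the proposition. Lemma~\ref{lem:low}, applied to $S'$, then gives the claim.

We conclude that $\limsup\E\osc(X)\le\sqrt{C\eta}+\eta$ for every $\eta>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}}

Fix $1>\varsigma_1>\varsigma_2>\varsigma_3>1-\xi$. There are $c\in(0,1)$, $d_1$ and $K_1$, depending only on $a$ and $\xi$, such that in dimension $d\ge d_1$ every finite nonempty $K_1$-separated set $S'$ of $\xi$-exceptional points has $\Dec_\gamma(S',\varsigma_1)\ge2c$. Otherwise, by Lemma~\ref{lem:flat}, a sequence of counterexamples would contradict Proposition~\ref{prop:key}. Enlarge $d_1$ so that $\Pb(\varsigma_3|G|<(1-\xi)\sqrt d)\le\xi/4$ for $d\ge d_1$, and take $K\ge\max(K_1,2\sqrt{d_1})$. If $d<d_1$, the balls in the theorem are disjoint and there is nothing to prove. Assume that $d\ge d_1$.

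\emph{Splitting $S$ into reliable codes.} We apply isoperimetry to Voronoi cells, as in~\cite{tillich}. Let $S'\subset S$ be nonempty. For $x\in S'$, let $P_x$ be the Voronoi cell of $x$ in $S'$, translated by $-x$. At least a fraction $c$ of the points of $S'$ satisfy $\Pb(\varsigma_1G\in P_x)\ge c$. The cell is convex and contains $B(0,K/2)$, so
\[
\varsigma_2^{-1}P_x\supset\varsigma_1^{-1}P_x+B\big(0,(\varsigma_2^{-1}-\varsigma_1^{-1})K/2\big).
\]
By (R3), these points satisfy $\Pb(\varsigma_2G\in P_x)\ge1-\xi/4$ once $K$ is large in terms of $a$ and $\xi$.

Start with $S'=S$, remove these points, and repeat on the remainder. Choose $\ell$ with $(1-c)^\ell\le\xi/4$. After at most $\ell$ rounds we have disjoint sets $S_1,S_2,\dots$ covering all but a fraction $\xi/4$ of $S$. Each $x\in S_i$ is the point of $S_i$ nearest to $x+\varsigma_2G$ with probability at least $1-\xi/4$.

\emph{Decoding $S$.} Define $\varsigma_4$ by $\varsigma_3^{-2}=\varsigma_2^{-2}+\varsigma_4^{-2}$. Observing $X+\varsigma_3G$ is statistically equivalent to observing $X+\varsigma_2G_1$ and $X+\varsigma_4G_2$, with independent noises. Use the first to list the nearest point of each $S_i$. Then output the point of the list nearest to the second. The list contains $X$ with probability at least $1-\xi/2$. Given this, the output is wrong with probability at most $\ell e^{-K^2/(8\varsigma_4^2)}$, which is at most $\xi/4$ for large $K$. Hence $\Dec_\gamma(S,\varsigma_3)\ge1-3\xi/4$.

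Finally, couple a uniform point of $B(0,(1-\xi)r)$ with $\varsigma_3G$ so that they have the same direction. The former is shorter, except with probability at most $\xi/4$. Since Voronoi cells are star-shaped, $\Dec(S,(1-\xi)r)\ge1-\xi$. \qed

\section{Proofs of Section~\ref{sec:size}}

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $\delta=ae_1$. Choose $A\subset B(0,r)$ of relative volume $p_0$ which either contains $B(0,r)\setminus B(\delta,r)$ or is contained in it. Then $p(\delta,\one_A,q_r)=(p_0-\tau)_+$. Let $x+P_x$ be the Voronoi cell of $x\in S$, and define $h(z)=\one_A(z-x)$ on that cell, breaking ties in a fixed order.

Let $Z_0\sim q_r$. By Markov's inequality, all but a fraction $\xi$ of the points $x\in S$ satisfy $\Pb((1+\xi)Z_0\notin P_x)\le\xi$. Fix such a point. The convex set $P_x$ contains $B(0,K/2)$, hence both $0$ and $(1+\xi)\delta/\xi$. Therefore $(1+\xi)Z_0\in P_x$ implies that $Z_0$ and $Z_0+\delta$ lie in $P_x$. It follows that $|p(x)-p_0|\le\xi$ and, by~\eqref{eq:single}, that
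\[
\PC(x)\le p(x+\delta)\le(p_0-\tau)_++\xi\le\NC_1(x)+2\xi .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:capacity}}

(i) Choose $0<\zeta\le\min(\xi,1/4)$ with $(1-\zeta)^{-2}<1+\xi$. Take $K$ at least as large as the constant $K(a,\zeta)$ of Theorem~\ref{thm:code}, and such that $(1+8/K)(1-\zeta)^{-2}\le1+\xi$. Center the ball at the origin and let $S$ be the separated set. We may assume that $|S|\ge2$, so $R\ge K/2$. The points of $S$ are $\zeta$-exceptional, so $\Dec(S,\rho)\ge3/4$ for $\rho=(1-\zeta)r$.

If $Z_0\sim q_\rho$ and $x\in S$, then $\E(x\cdot Z_0)^2\le R^2$. By Chebyshev's inequality, $|x+Z_0|^2\le\rho^2+R^2+4R$ with probability at least $3/4$. Split the union of the balls $B(x,\rho)$ according to whether this inequality holds, and divide by $\Vol B(0,\rho)$. We get
\[
\frac34|S|\le\frac14|S|+\Big(1+\frac{R^2+4R}{\rho^2}\Big)^{d/2}.
\]
As $4R\le8R^2/K$, the bound follows. For the covering statement, take $S$ maximal.

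(ii) Fix a small $\zeta>0$. Let $\rho=(1+\zeta)r$ and $K'=\max(K,4a/\zeta)$, and choose $\beta>0$ with $4\beta<\min(\zeta^2,\Phi(-K'/2))$. Draw
\[
n=\Big\lfloor\beta\big(1+(1-\zeta)^2R^2/\rho^2\big)^{(d-1)/2}\Big\rfloor
\]
independent uniform points on the sphere of radius $R$. Let $x$ be one of them and $Z_0\sim q_\rho$. Since $R\to\infty$, Chebyshev's inequality gives $x\cdot Z_0\ge-\zeta R^2$ with probability $1-o(1)$. In that case the angle $\vartheta$ between $x$ and $x+Z_0$ is acute, and
\[
\sin^2\vartheta\le\big(1+(1-\zeta)^2R^2/\rho^2\big)^{-1}.
\]
A spherical cap of angle $\vartheta\le\pi/2$ has normalized measure at most $\sin^{d-1}\vartheta$. By a union bound, the expected decoding error is at most $\beta+o(1)\le2\beta$.

Hence, for some draw, at least $n/2$ points have error probability at most $4\beta$. Let $S$ be the set of these points. Discarding the others can only lower the errors, so $\Dec(S,\rho)\ge1-\zeta^2$. A point with a neighbor at distance less than $K'$ has error probability at least $\Pb(Z_0\cdot e_1>K'/2)$, which exceeds $4\beta$ for large $d$. So $S$ is $K'$-separated.

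Apply Theorem~\ref{thm:converse} with $p_0=1$ and with $\zeta$ in place of $\xi$. At a fraction at least $1-\zeta$ of the points of $S$,
\[
\NC_2(x)\le\PC(x)\le1-\tau+2\zeta\qquad\text{and}\qquad\GC_a(p(x))\ge\GC_a(1-\zeta).
\]
Since $\xi<\lim\tau$, these points are $\xi$-exceptional when $\zeta$ is small and $d$ is large. Finally, $d\log(1+R^2/r^2)\to\infty$, and concavity of the logarithm gives
\[
\log n\ge\Big(\frac{(1-\zeta)^2}{(1+\zeta)^2}-o(1)\Big)\frac d2\log\Big(1+\frac{R^2}{r^2}\Big).
\]
Letting $\zeta\to0$ sufficiently slowly completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:typical}}

Take $K$ from Theorem~\ref{thm:capacity}(i) and $L=2K$. The exceptional points of a ball of radius $L$ are covered by at most $C=2e^{4K^2}$ balls of radius $K$. Each of them meets the subspace in a ball of radius at most $L/2$, which has relative volume at most $2^{-k}$. \qed

\end{document}
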